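# Sharp Trajectory-Level Bias of Propensity Straight-Through Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the bias of the propensity straight-through (PST) gradient over complete trajectories of a stochastic reaction network. The existing theory bounds the discrepancy at one reaction event in terms of the curvature of an unknown continuation value. We prove, from assumptions on the model alone, that the total bias at physical time $T$ and system size $\Omega$ is $\beta(T)/\Omega+O(\Omega^{-2})$, with $\beta$ an explicit integral along the deterministic trajectory. When that trajectory approaches a stable equilibrium, the expansion is uniform for $T\le c\Omega$, which spans order $\Omega^2$ events. When it approaches a stable limit cycle, the bias is $O((1+T)^2/\Omega)$ over the same range. The rate, the quadratic growth, and the order of the horizon are all optimal. For mean copy numbers in first-order networks, absorbing states are the only source of bias, and one null reaction makes PST exactly unbiased at every size and horizon. For variances, PST can have the wrong sign in arbitrarily large systems. A known second-order backward rule removes this defect.

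## Introduction

Many physical and biological systems evolve through discrete random events, and the stochastic simulation algorithm (SSA) samples their trajectories exactly (1). Fitting such models by gradient descent requires parameter sensitivities. Unbiased estimators exist (2, 3), but they either use auxiliary simulations or, like the likelihood-ratio estimator, have a variance that grows with system size (4). Straight-through methods instead backpropagate through each exact trajectory and accept a bias (5–7).

Vilar and Saiz (8) introduced PST, which assigns to the selected reaction the derivative of the normalized propensities. They expressed its discrepancy at a single event in closed form and bounded it by the curvature of the continuation value. They also identified its leading term as that curvature contracted with the sensitivity of the jump covariance. If the curvature is assumed to scale suitably, the local discrepancy is $O(\Omega^{-1})$.

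Learning uses the gradient of a whole trajectory, and the local result does not control it. The curvature is assumed rather than derived. The current state is held fixed, although its derivative carries all earlier errors. Event times are also differentiated, so the number of events before an observation varies with the parameters. Ref. (8) leaves open whether the local errors accumulate or cancel.

Related bias analyses also concern a single discrete draw (9–11). For population models, the accuracy of straight-through gradients in mean-field regimes has been argued informally (12). A recent reverse-mode study of an agent-based epidemic observes errors tied to absorbed populations and states that it has no finite-size bound (13).

We obtain the trajectory bias, with its leading constant and the time range over which the expansion holds. The proof uses generator comparison, as in weak-error and refined mean-field expansions (14, 15). Those results expand expectations. Here the object is the difference between a true and a surrogate derivative. We show that this difference obeys the forward equation of the process with an explicit source. Iterating that equation improves a crude bound of order $\Omega$ to order $\Omega^{-1}$ without any estimate on the continuation value.

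# Results

## PST in physical time

Let $\varepsilon=1/\Omega$. The concentration $Z_t\in\mathbb R^N$ starts at a fixed point $z_0$. Each of finitely many channels $j$ fires at rate $\Omega\alpha_j(Z_t;\theta)$ and adds $\varepsilon\nu_j$. We take $\theta$ scalar, so the results apply to each direction in parameter space. Write

$$\alpha_0=\sum_j\alpha_j,\quad \pi_j=\frac{\alpha_j}{\alpha_0},\quad F=\sum_j\alpha_j\nu_j,\quad g=\frac F{\alpha_0},\quad \Gamma=\sum_j\pi_j\nu_j\nu_j^{\mathsf T}-gg^{\mathsf T}.$$

Thus $F$ is the drift, and $g$ and $\Gamma$ are the mean and covariance of the next stoichiometric jump. The generator is

$$Lf=\sum_j\alpha_j\Delta_jf,\qquad \Delta_jf(z)=\frac{f(z+\varepsilon\nu_j)-f(z)}{\varepsilon}.$$

The rates are smooth. We assume that at reachable states, uniformly in $\Omega$ and in $\theta$ near its nominal value,

$$0\le\alpha_j\le C(1+|z|),\quad |\nabla\alpha_j|\le C,\quad |\partial_\theta\alpha_j|\le C\alpha_j,\quad \alpha_0=0\ \text{ or }\ \alpha_0\ge c\,\varepsilon^q \tag{H}$$

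for some $q\ge0$. This covers every mass-action network with bounded concentrations, including its boundary states. Observables $\varphi$ are smooth, with derivatives of polynomial growth.

PST propagates a state derivative $\xi_t$ and an event-time derivative $\eta_t$, both initially zero. With $D=\partial_\theta+\xi\cdot\nabla$, its rules are

$$\xi\mapsto\xi+\varepsilon\,Dg\ \text{ at each event},\qquad \dot\eta=-D\alpha_0/\alpha_0\ \text{ between events}. \tag{1}$$

Here $Dg$ is evaluated before the event. Everything is frozen at absorbing states, meaning those with $\alpha_0=0$.

For a readout $\int w(t)\varphi(Z_t)\,dt$, such as a time-bin average, the expected PST gradient is $\int w(t)P_t(\varphi)\,dt$ (SI Appendix, Section S1), where

$$P_t(\varphi)=\mathbb E\big[\xi_t\cdot\nabla\varphi(Z_t)-\eta_t\,L\varphi(Z_t)\big].$$

The bias of every such readout is therefore an integral of

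$$\mathcal B_t(\varphi)=\partial_\theta\,\mathbb E\varphi(Z_t)-P_t(\varphi).$$

Test functions are always held fixed when $\theta$ varies.

## Exact bias identity and first-order networks

At nonabsorbing states define

$$Kf(z,\xi)=\alpha_0\sum_jD\pi_j\,\Delta_jf(z)-\sum_j\alpha_j\,Dg\cdot\nabla f(z+\varepsilon\nu_j). \tag{2}$$

This is the local discrepancy of Ref. (8) per unit time, with the total derivative $D$ in place of $\partial_\theta$. At absorbing states set $Kf=\sum_jD\alpha_j\,\Delta_jf$.

**Theorem 1.** *Assume (H). For every $\Omega$, every $T$, and every smooth $u_t(z)$ whose derivatives have polynomial growth uniformly on $[0,T]$,*

$$\mathcal B_T(u_T)=\int_0^T\Big\{\mathcal B_t\big((\partial_t+L)u_t\big)+\mathbb E\,Ku_t(Z_t,\xi_t)\Big\}\,dt. \tag{3}$$

*If the drift is affine, $F(z)=Az+b$, and $\varphi(z)=v\cdot z$, then*

$$\mathcal B_T(\varphi)=\mathbb E\big[v\cdot(e^{A(T-\zeta)}-I)\,\xi_\zeta\,;\ \zeta\le T\big], \tag{4}$$

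*where $\zeta$ is the absorption time.*

PST is thus exactly unbiased for the means of a first-order network that cannot be absorbed, even though the $\pi_j$ are nonlinear. Absorption can leave a bias of order one (Section S7).

Adding a channel with $\nu=0$ and any constant positive rate leaves the law of $Z$ unchanged and makes $\zeta=\infty$. With this addition, PST is exactly unbiased for the means of every first-order network, including the two-channel gating model of Ref. (8).

## The bias over complete nonlinear trajectories

Let $\Phi_t$ be the flow of $F$. The path $z_t=\Phi_t(z_0)$ is the large-system limit of $Z_t$ (16). We consider three regimes.

- **(a) Finite horizon.** The path $z_t$ exists on a fixed interval $[0,T_0]$.
- **(b) Stable equilibrium.** The path converges to an equilibrium at which all eigenvalues of $\nabla F$ have negative real part.
- **(c) Stable oscillation.** The path converges to a periodic orbit whose $N-1$ nontrivial Floquet multipliers lie strictly inside the unit circle.

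In each regime we assume $\alpha_0>0$ on the closure of the path. Other attractors and absorbing states are allowed.

Let $\bar\xi_t$ solve $d\bar\xi/dt=\alpha_0Dg$ along $z_t$, with $\bar\xi_0=0$. Put $u_t=\varphi\circ\Phi_{T-t}$ and

$$\beta(T)=\frac12\int_0^T\big[\alpha_0\,D\Gamma:\nabla^2u_t\big](z_t,\bar\xi_t)\,dt, \tag{5}$$

where $X:Y=\operatorname{tr}(X^{\mathsf T}Y)$. Computing $\beta$ requires only ordinary differential equations.

**Theorem 2 (main result).** *Assume (H). Let $m(T)=1$ in regimes (a) and (b), and $m(T)=1+T$ in regime (c). There are constants $C,c>0$ such that, for all sufficiently large $\Omega$,*

$$\left|\mathcal B_T(\varphi)-\frac{\beta(T)}{\Omega}\right|\le\frac{C\,m(T)^3}{\Omega^2},\qquad|\beta(T)|\le C\,m(T)^2. \tag{6}$$

*The bounds hold for all $T\le T_0$ in (a), and for all $T\le c\Omega$ in (b) and (c).*

In regime (b), order $\Omega^2$ local errors therefore combine to a bias of order $\Omega^{-1}$.

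For one-species networks with jumps $\pm1$, such as reversible dimerization, more is true. There $D\Gamma=-2g\,Dg$ vanishes at equilibrium, and the bias is $O(\Omega^{-2})$ for $C\log\Omega\le T\le c\Omega$.

## Optimality of the rate, growth, and horizon

**Theorem 3.** *Each of the following networks satisfies the hypotheses of Theorem 2, with a linear observable.*

1. *For reversible dimerization, $\beta(T)>0$ for all small $T>0$. The rate $\Omega^{-1}$ is attained.*
2. *There is a two-species oscillator with $\beta(T)=T^2/4+O(T)$ for $T\in2\pi\mathbb N$. The quadratic growth is attained.*
3. *There is an epidemic model in regime (b) with $|\mathcal B_T|\ge e^{T/3}$ for all $T\ge2\Omega$ and all large even $\Omega$. The order of the horizon cannot be increased.*

The third failure comes from exponentially rare extinction paths, on which $\xi$ keeps growing. It concerns the mean of the estimator and would seldom appear in a finite sample.

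## Variance gradients and removal of the leading term

The variance of $\varphi(Z_T)$ is itself of order $\Omega^{-1}$, so the leading bias matters for fluctuation objectives. The population PST gradient of this variance is

$$P^{\rm var}_T=P_T(\varphi^2)-2\,\mathbb E\varphi(Z_T)\,P_T(\varphi).$$

**Corollary 4.** *In regimes (a) and (b), over the same time ranges,*

$$\Omega\big[\partial_\theta\operatorname{Var}\varphi(Z_T)-P_T^{\rm var}\big]=\int_0^T\big[\alpha_0\,\nabla u_t^{\mathsf T}(D\Gamma)\nabla u_t\big](z_t,\bar\xi_t)\,dt+O(\Omega^{-1}). \tag{7}$$

*There is a network of two independent isomerizations for which, as $\Omega,T\to\infty$ with $T\le c\Omega$,*

$$\Omega\,\partial_\theta\operatorname{Var}\varphi(Z_T)\to\frac4{27},\qquad \Omega\,P^{\rm var}_T\to-\frac2{27}.$$

The second-order categorical rule known as ZGR (9) or ReinMax (10) replaces the increment $\varepsilon Dg$ in Eq. (1) by $\varepsilon w_j$ when channel $j$ fires, where

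$$w_j=\tfrac12Dg+\tfrac12(\nu_j-g)\,D\pi_j/\pi_j. \tag{8}$$

The rule and its accuracy for one draw are due to those works. Our argument supplies the trajectory-level guarantee.

**Corollary 5.** *Suppose, in addition to the hypotheses of Theorem 2, that every $\alpha_j$ is positive on the closure of the deterministic path. With the rule (8), Eq. (6) holds with $\beta\equiv0$, and Eq. (7) holds without the integral.*

## Discussion

To leading order, the trajectory bias of PST is the response to a changing jump covariance, which the backward pass omits. This response is a correction of relative size $\Omega^{-1}$ for means and a leading-order effect for variances. Relaxation to equilibrium erases old errors, whereas the neutral phase direction of an oscillator lets them accumulate quadratically.

Two changes follow for practice. A null reaction removes all bias from first-order mean fitting. The rule (8) restores consistency for fluctuation fitting. The null reaction should not be added indiscriminately to nonlinear networks, because continued events after extinction drive the divergence in Theorem 3.

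The results concern bias and do not bound sampling variance. Theorem 2 requires density-dependent scaling, so it does not cover species held at one copy. The interpolated and logistic time readouts used in some benchmarks of Ref. (8) introduce further approximations that we have not analyzed.

# Materials and Methods

## Model class

Condition (H) holds for mass-action networks with bounded concentrations and for first-order networks, with $\theta$ a positive rate constant or its logarithm. In both cases $q$ is the largest reaction order. It also holds for the repressilator of Ref. (8), where $\alpha_0$ is bounded below. Rates are extended smoothly to $\mathbb R^N$ away from the physical states.

Since $\xi$ lies in the span of the $\nu_j$, conserved quantities can be eliminated before stability is assessed.

Rates may also depend smoothly on $\varepsilon$, as in $z(z-\varepsilon)$. Deterministic quantities in Theorem 2 are then evaluated at $\varepsilon=0$. On compact sets this changes coefficients by $O(\varepsilon)$ in every $C^k$ norm, which the remainders below absorb.

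## Differentiation conventions

Eq. (1) is the forward-mode form of PST, and reverse mode returns the same number. Simulations run until the end of the readout window or until absorption. Readout weights $w$ are bounded and piecewise continuous, with compact support. All results are analytical.

# SI Appendix: Supplementary Theory

## S1. Scope, notation, and the augmented process

Constants may depend on the network, $z_0$, $\theta$, the observable, $T_0$, and the order of differentiation. They do not depend on $\Omega$ or on time unless indicated. We write $\langle x\rangle=(1+|x|^2)^{1/2}$.

Let $\Lambda_t$ be the trajectory score. It starts at zero, jumps by $\partial_\theta\log\alpha_j$ when $j$ fires, and drifts at rate $-\Omega\,\partial_\theta\alpha_0$. It is a martingale, and (H) bounds its predictable quadratic variation by $C\Omega\int_0^t\alpha_0\,ds$.

For $f$ of polynomial growth on reachable states, the likelihood-ratio formula (2) gives

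$$\partial_\theta\mathbb Ef(Z_t)=\mathbb E[\Lambda_tf(Z_t)]. \tag{S1}$$

To justify it, let $\mathcal N_t$ count events. By (H), the likelihood ratio between $\theta+h$ and $\theta$, and its $h$-derivative, are at most $C'(1+\mathcal N_t)e^{C'|h|(1+\mathcal N_t)}$, with $C'$ depending on $\Omega$ and $t$. A linear birth process dominates $\mathcal N_t$, so $\mathcal N_t$ has a finite exponential moment. Dominated convergence applies.

The process $(Z,\xi,\eta,\Lambda)$ is Markov. Its generator vanishes at absorbing states and is otherwise

$$\mathcal Ah=\Omega\sum_{j:\,\alpha_j>0}\alpha_j\big[h(z+\varepsilon\nu_j,\xi+\varepsilon Dg,\eta,\Lambda+\partial_\theta\log\alpha_j)-h\big]-\frac{D\alpha_0}{\alpha_0}\partial_\eta h-\Omega\,\partial_\theta\alpha_0\,\partial_\Lambda h.$$

**Lemma S1.** *For $\ell\ge0$, let $W=\langle z\rangle^\ell(\langle z\rangle+|\xi|+\varepsilon^q\langle\eta\rangle+\varepsilon\langle\Lambda\rangle)$. At reachable states, $\mathcal AW\le C_\ell W$ and $\mathcal AW^2\le C_{\ell,\Omega}W^2$, with $C_\ell$ independent of $\Omega$.*

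*Proof.* We have $\alpha_0Dg=\sum_j(\nu_j-g)D\alpha_j$, and $g$ is bounded. Hence (H) gives

$$\alpha_0|Dg|+|D\alpha_0|\le C(\alpha_0+|\xi|).$$

A jump changes $W$ by at most $C\varepsilon(W/\langle z\rangle+\langle z\rangle^\ell|Dg|)$. Multiplied by the rate $\Omega\alpha_0$, this is at most $CW$. The drift terms are at most $CW$ because $\varepsilon^q/\alpha_0\le C$. This proves the first bound. Each jump of $W$ is also at most $C_{\ell,\Omega}W$, which gives the second. ∎

Consequently $e^{-C_\ell t}W_t$ is a supermartingale, and $W$ is bounded in $L^2$ over stopping times not exceeding a fixed $T$. By localization and uniform integrability, Dynkin's formula holds for $h$ whenever $h$ and $(\partial_t+\mathcal A)h$ are bounded by a multiple of some $W$. This covers every use below.

Finally, let $t_n$ be the event times. Differentiating the exponential waiting times shows that PST assigns to $t_n$ the derivative $\eta_{t_n}$. Its derivative of $\int w\,\varphi(Z_t)\,dt$ is therefore, almost surely,

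$$\int w(t)\,\xi_t\cdot\nabla\varphi(Z_t)\,dt-\sum_nw(t_n)\,\eta_{t_n}\big[\varphi(Z_{t_n})-\varphi(Z_{t_n-})\big].$$

Since $\eta$ is continuous, the sum has compensator $\int w\,\eta\,L\varphi\,dt$. The expectation is thus $\int wP_t(\varphi)\,dt$.

## S2. The exact identity

Define

$$\Psi[f]=\Lambda f-\xi\cdot\nabla f+\eta Lf.$$

By Eq. (S1), $\mathcal B_t(f)=\mathbb E\Psi[f]_t$. At a nonabsorbing state, direct calculation gives

$$\begin{aligned}
\mathcal A(\Lambda f)&=\Lambda Lf+\textstyle\sum_j\partial_\theta\alpha_j\,\Delta_jf,\\
\mathcal A(\xi\cdot\nabla f)&=\xi\cdot\nabla Lf-\textstyle\sum_j(\xi\cdot\nabla\alpha_j)\Delta_jf+\sum_j\alpha_jDg\cdot\nabla f(z+\varepsilon\nu_j),\\
\mathcal A(\eta Lf)&=\eta L^2f-\textstyle\sum_j\pi_jD\alpha_0\,\Delta_jf.
\end{aligned}$$

Because $D\alpha_j-\pi_jD\alpha_0=\alpha_0D\pi_j$, these combine to

$$\mathcal A\Psi[f]=\Psi[Lf]+Kf. \tag{S2}$$

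At an absorbing state, $\alpha_j=\partial_\theta\alpha_j=0$ for all $j$. Then $\Psi[Lf]=-\sum_jD\alpha_j\Delta_jf$, and both sides of Eq. (S2) vanish. Since $\Psi[u_0]$ is zero at time zero, Dynkin's formula gives Eq. (3).

For affine $F$, take $u_t=v\cdot\Phi_{T-t}$. This function is affine in $z$. Hence $(\partial_t+L)u_t=0$, and $Ku_t=0$ at nonabsorbing states. At absorbing states,

$$Ku_t=\nabla u_t\cdot DF=v\cdot e^{A(T-t)}A\xi.$$

Integrating from $\zeta$ to $T$ gives Eq. (4) and proves Theorem 1. ∎

## S3. Estimates for the deterministic flow

Let $U_r$ be the closed $r$-neighborhood of the closure of the deterministic path. Choose $\delta>0$ so that $\alpha_0>0$ on $U_{3\delta}$.

In (b) and (c), stability lets us decrease $\delta$ so that $U_{3\delta}$ lies in a compact forward-invariant subset $\mathcal K$ of the basin, with $\alpha_0>0$ on $\mathcal K$.

In (a), set $\mathcal K=U_{3\delta}$ and restrict all times to $[0,T_0]$. Multiply the coefficients of the deterministic equations by a cutoff that equals one near $\mathcal K$ and has compact support in $\{\alpha_0>0\}$. This leaves $\beta$ unchanged.

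Write $\|f\|_k$ for the supremum on $\mathcal K$ of the derivatives of orders $0,\dots,k$, and $|f|_k$ for that of orders $1,\dots,k$. The system $\dot z=F$, $\dot\xi=\alpha_0Dg$ has a flow of the form

$$(z,\xi)\mapsto\big(\Phi_s(z),\,M_s(z)\xi+n_s(z)\big).$$

**Lemma S2.** *Let $\rho(s)=e^{-\gamma s}$ in (a) and (b), for a sufficiently small $\gamma>0$, and let $\rho=1$ in (c). For each $k\ge1$,*

$$|\Phi_s|_k+\|M_s\|_k\le C\rho(s),\qquad\|n_s\|_0\le Cm(s),\qquad|n_s|_k\le C(1+s)\rho(s).$$

*Proof.* In (a), this is smooth dependence on initial conditions over a compact time interval.

In (b), let $\Pi$ be the constant map onto the equilibrium. In (c), we use the asymptotic-phase theorem (17, 18). It states that for a hyperbolic attracting periodic orbit of a smooth field, there is a smooth retraction $\Pi$ of the basin onto the orbit that commutes with the flow. Equivalently, there is a smooth phase $\vartheta$, defined modulo the period, with $F\cdot\nabla\vartheta=1$.

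Set $p=\mathrm{id}-\Pi$. We first show that

$$\|p\circ\Phi_s\|_k\le Ce^{-\gamma s}. \tag{S3}$$

For $x$ on the attractor, put $G(x,y)=p(\Phi_{s_1}(x+y))$, where $s_1$ is a multiple of the period in (c). Then $G(x,0)=0$, so all pure $x$-derivatives of $G$ are $O(|y|)$. Since $\nabla p(x)F(x)=0$, linear stability gives $\|\partial_yG\|\le\frac12$ near $y=0$ once $s_1$ is large.

The functions $y_i=p\circ\Phi_{is_1}$ tend to zero uniformly on $\mathcal K$ and satisfy $y_{i+1}=G(\Pi,y_i)$. If their derivatives of order below $k$ are bounded, the chain rule gives, for large $i$,

$$|\nabla^ky_{i+1}|\le\tfrac12|\nabla^ky_i|+C\sum_{l<k}|\nabla^ly_i|.$$

Induction on $k$ yields $\nabla^ky_i=O(i^k2^{-i})$. Composing with $\Phi_r$ for $0\le r\le s_1$ proves Eq. (S3).

Now $\Phi_s=p\circ\Phi_s+\Phi_s\circ\Pi$. The last term is constant in (b) and periodic in $s$ in (c). This bounds $|\Phi_s|_k$.

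Let $\sigma_s=\int_0^s\alpha_0\circ\Phi_r\,dr$. Using $\alpha_0\nabla g=\nabla F-g\nabla\alpha_0^{\mathsf T}$, differentiation in $s$ verifies that

$$M_s=\nabla\Phi_s-(g\circ\Phi_s)\,\nabla\sigma_s^{\mathsf T}.$$

By Eq. (S3), replacing $\Phi_r$ by $\Phi_r\circ\Pi$ changes $\sigma_s$ by a bounded amount in $C^k$. After this replacement the integral is independent of $z$ in (b), and each full period contributes a constant in (c). Thus $|\sigma_s|_k\le C$. In (b), $\|g\circ\Phi_s\|_k\le C\rho(s)$ because $g$ vanishes at the equilibrium. The bound on $M_s$ follows in both cases.

The bounds on $n_s$ follow by the chain rule from

$$n_s=\int_0^s(M_{s-r}\,\alpha_0\partial_\theta g)\circ\Phi_r\,dr.\qquad∎$$

We will use $\int_0^t\rho\le Cm(t)$, $\int_0^t(1+s)\rho(s)\,ds\le Cm(t)^2$, and $|\bar\xi_t|\le Cm(t)$.

## S4. Localization and moments of the propagated derivatives

Let $\tau$ be the first exit time of $Z$ from $U_\delta$. We take $\Omega$ large enough that jumps are shorter than $\delta/4$.

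**Lemma S3.** *There is $c_1>0$ such that $\mathbb P(\tau\le t)\le C(1+t)e^{-c_1\Omega}$.*

*Proof.* Before $\tau$, the martingale part of $Z$ has jumps $O(\varepsilon)$ at rate $O(\Omega)$. Fix $r,T_1>0$. By the exponential martingale inequality and Gronwall's lemma, $Z$ stays within $r$ of the deterministic orbit of its starting point until $T_1\wedge\tau$, except with probability $Ce^{-c_1\Omega}$. This proves (a).

In (b) and (c), the same estimate is uniform over starting points in $U_\delta$. Choose $r<\delta/2$ so that orbits starting within $2r$ of the attractor stay within $\delta/2$ of it. Choose $T_1$ so that these orbits, and that of $z_0$, are within $r$ of the attractor at time $T_1$. Apply the estimate on successive blocks of length $T_1$ and sum the failure probabilities. ∎

**Lemma S4.** *For $t\le\Omega$,*

$$\mathbb E[|\xi_t|^2;\,t<\tau]\le Cm(t)^2,\qquad\mathbb E\big[|\xi_{t\wedge\tau}|^2+\eta_{t\wedge\tau}^2\big]\le C(1+t)^2,\qquad\mathbb E\Lambda_{t\wedge\tau}^2\le C\Omega t.$$

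*Proof.* The score bound follows from its quadratic variation. In (a), $\mathcal A|\xi|^2\le C(1+|\xi|^2)$ on $U_\delta$, and Gronwall's lemma bounds $\xi$.

For (b) and (c) we construct a Lyapunov metric, in the spirit of contraction metrics for periodic orbits (19). The field $g=F/\alpha_0$ has the same orbits as $F$. Its attractor is also linearly stable, because the Jacobian is rescaled in (b) and the return map is unchanged in (c). Mark its flow, displacement, and phase with tildes, and set

$$Q(z,\xi)=(\nabla\tilde\vartheta\cdot\xi)^2+\int_0^\infty\big|\nabla(\tilde p\circ\tilde\Phi_s)(z)\,\xi\big|^2ds,$$

omitting the first term in (b).

Eq. (S3), applied to $g$, shows that $Q$ is smooth. If $Q=0$, then $\nabla\tilde\Pi\,\xi=\nabla\tilde p\,\xi=0$, so $\xi=0$. Hence $Q$ is comparable to $|\xi|^2$ on $\mathcal K$. Along the linearized flow of $g$, the first term of $Q$ is constant and the second has derivative $-|\nabla\tilde p\,\xi|^2$. Taylor's theorem therefore gives, on $U_\delta$,

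$$\mathcal AQ\le-\alpha_0|\nabla\tilde p\,\xi|^2+C|\xi|+C\varepsilon(1+|\xi|^2).$$

In (b), $\nabla\tilde p=I$, so $\mathcal AQ\le-cQ+C$ for large $\Omega$. This gives $\mathbb E[Q_t;t<\tau]\le C$ and $\mathbb EQ_{t\wedge\tau}\le Ct$.

In (c), fix $t\le\Omega$. Since $\varepsilon\le2/(1+t)$, we have $\mathcal AQ\le CQ/(1+t)+C(1+t)$. Gronwall's lemma on $[0,t]$ gives $\mathbb EQ_{t\wedge\tau}\le C(1+t)^2$.

It remains to bound $\eta$. In (a) and (b), use $|\dot\eta|\le C(1+|\xi|)$ and Minkowski's inequality.

In (c), consider $\chi=\nabla\vartheta\cdot\xi-\eta$. Differentiating $F\cdot\nabla\vartheta=1$ in the direction $\xi$ gives $\xi\cdot\nabla^2\vartheta\,F+\nabla\vartheta\cdot(\nabla F\,\xi)=0$. Together with $\alpha_0Dg=DF-gD\alpha_0$, this yields

$$\mathcal A\chi=\nabla\vartheta\cdot\partial_\theta F+O(\varepsilon(1+|\xi|)).$$

The jumps of $\chi$ are $O(\varepsilon(1+|\xi|))$ and occur at rate $O(\Omega)$. Hence

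$$\|\chi_{t\wedge\tau}\|_{L^2}\le C\big[t+\varepsilon(1+t)^2+\varepsilon^{1/2}(1+t)^{3/2}\big]\le C(1+t).$$

The bound on $\eta=\nabla\vartheta\cdot\xi-\chi$ follows. ∎

Lemmas S3 and S4 and the Cauchy–Schwarz inequality give, for $T\le\Omega$,

$$\mathbb E\big[1+|\xi_\tau|+|\eta_\tau|+|\Lambda_\tau|;\ \tau\le T\big]\le C\Omega^{3/2}e^{-c_1\Omega/2}. \tag{S4}$$

**Lemma S5.** *Let $H(z,\xi)=h_0(z)+h(z)\cdot\xi$, with smooth coefficients of $C^2(\mathbb R^N)$ norm at most one. For $t\le\Omega$,*

$$\big|\mathbb E[H(Z_t,\xi_t);\,t<\tau]-H(z_t,\bar\xi_t)\big|\le C\varepsilon\,m(t)^2.$$

*Proof.* Let $V_s(z,\xi)=H(\Phi_{t-s}z,\,M_{t-s}(z)\xi+n_{t-s}(z))$. It is affine in $\xi$ and satisfies

$$(\partial_s+F\cdot\nabla_z+\alpha_0Dg\cdot\nabla_\xi)V_s=0.$$

On $U_\delta$, Taylor's theorem and Lemma S2 give

$$|(\partial_s+\mathcal A)V_s|\le C\varepsilon\big[\,|V_s(\cdot,\xi)|_2+(1+|\xi|)\|\nabla_\xi V_s\|_1\big]\le C\varepsilon\rho(t-s)(1+t-s+|\xi|).$$

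Apply Dynkin's formula up to $t\wedge\tau$. By Lemma S4, the integral is $O(\varepsilon m(t)^2)$. By Eq. (S4), the exit term is exponentially small. Finally, $V_0(z_0,0)=H(z_t,\bar\xi_t)$. ∎

## S5. Proof of Theorem 2

**Step 1: the local expansion.** Expand Eq. (2) for $z\in U_\delta$. The terms of order one cancel. The term of order $\varepsilon$ is

$$\varepsilon\alpha_0\Big[\tfrac12\sum_jD\pi_j\,\nu_j^{\mathsf T}\nabla^2f\,\nu_j-Dg^{\mathsf T}\nabla^2f\,g\Big].$$

As in Ref. (8), this is a covariance derivative. We obtain

$$|Kf|\le C\varepsilon(1+|\xi|)|f|_2,\qquad Kf=\frac\varepsilon2\alpha_0\,D\Gamma:\nabla^2f+O\big(\varepsilon^2(1+|\xi|)|f|_3\big). \tag{S5}$$

**Step 2: the localized identity.** Fix $T\le\Omega$ and write $m=m(T)$, so that $\varepsilon m\le2$. For $f\in C_c^\infty(\mathbb R^N)$ define

$$\widehat{\mathcal B}_t(f)=\mathbb E[\Psi[f]_t;\,t<\tau],\qquad b_k=\sup\big\{|\widehat{\mathcal B}_t(f)|:\ t\le T,\ \|f\|_{C^k}\le1\big\}.$$

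Lemma S4 gives the crude bound $b_1\le C\Omega$.

Let $u_t=f\circ\Phi_{T-t}$. By Lemma S2, $|u_t|_k\le C\rho(T-t)\|f\|_{C^k}$. Also, $(\partial_t+L)u_t=(L-F\cdot\nabla)u_t$ on $U_{2\delta}$.

Multiply this last function by a fixed cutoff, equal to one on $U_{3\delta/2}$ and supported in $U_{2\delta}$, and call the result $r_t$. The cutoff does not change $\Psi$ before $\tau$. Taylor's theorem gives

$$\|r_t\|_{C^k}\le C\varepsilon\rho(T-t)\|f\|_{C^{k+2}}. \tag{S6}$$

Eq. (S2) and Dynkin's formula at $T\wedge\tau$ yield

$$\widehat{\mathcal B}_T(f)=\int_0^T\widehat{\mathcal B}_t(r_t)\,dt+\int_0^T\mathbb E[Ku_t;\,t<\tau]\,dt-\mathbb E\big[\Psi[u_\tau]_\tau;\,\tau\le T\big]. \tag{S7}$$

By Eq. (S4), the last term is exponentially small, uniformly over $\|f\|_{C^1}\le1$.

**Step 3: iteration.** Bound the first integral in Eq. (S7) by Eq. (S6), and the second by Eq. (S5) and Lemma S4. The same bounds hold at every earlier terminal time. Therefore

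$$b_{k+2}\le C\varepsilon m\,(b_k+m),\qquad k\ge1.$$

Starting from $b_1\le C\Omega$, we obtain $b_3\le Cm$ and then $b_5\le C\varepsilon m^2$. Using Eq. (S6) with $k=5$, the first integral in Eq. (S7) is at most $C\varepsilon^2m^3\|f\|_{C^7}$.

**Step 4: the leading term.** Fix $f\in C_c^\infty$ equal to $\varphi$ near $\mathcal K$, and put $H_t=\frac12\alpha_0D\Gamma:\nabla^2u_t$. This function is affine in $\xi$. After the same cutoff, its coefficients have $C^2$ norm at most $C\rho(T-t)$. Eq. (S5) and Lemmas S4 and S5 give

$$\mathbb E[Ku_t;\,t<\tau]=\varepsilon H_t(z_t,\bar\xi_t)+O\big(\varepsilon^2\rho(T-t)\,m^2\big).$$

Integrating and using Step 3,

$$\widehat{\mathcal B}_T(f)=\varepsilon\beta(T)+O(\varepsilon^2m^3).$$

Moreover, $|H_t(z_t,\bar\xi_t)|\le C\rho(T-t)m$, so $|\beta(T)|\le Cm^2$.

**Step 5: paths that exit.** For a suitable $\ell$, we have $|\Psi[\varphi]|+|\varphi|\le C\Omega^{q+1}W$ at reachable states. Lemma S1, the strong Markov property at $\tau$, and Eq. (S4) give

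$$\mathbb E\big[|\Psi[\varphi]_T|+|\varphi(Z_T)|;\,\tau\le T\big]\le C\Omega^{q+1}e^{C_\ell T}\,\mathbb E[W_\tau;\,\tau\le T]\le C\Omega^{q+3}e^{C_\ell T-c_1\Omega/2}. \tag{S8}$$

Take $c=\min\{1,c_1/(4C_\ell)\}$. For $T\le c\Omega$, the difference $\mathcal B_T(\varphi)-\widehat{\mathcal B}_T(f)$ is then exponentially small. This proves Eq. (6). ∎

For one species with jumps $\pm1$ in regime (b), $\Gamma=1-g^2$ and $|g(z_t)|\le Ce^{-\gamma t}$. Eq. (5) gives $|\beta(T)|\le CTe^{-\gamma T}$, which proves the statement following Theorem 2.

## S6. Variances and the second-order rule

The bracket on the left of Eq. (7) equals $\mathcal B_T(\varphi^2)-2\,\mathbb E\varphi(Z_T)\,\mathcal B_T(\varphi)$. Lemma S5 and Eq. (S8) give $\mathbb E\varphi(Z_T)=\varphi(z_T)+O(\varepsilon)$. Apply Theorem 2 to $\varphi$ and $\varphi^2$, and use

$$u_t(z_t)=\varphi(z_T),\qquad\nabla^2(u_t^2)-2u_t\nabla^2u_t=2\nabla u_t\nabla u_t^{\mathsf T}.$$

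This proves Eq. (7). The example in Corollary 4 is given in Section S7.

For Corollary 5, decrease $\delta$ so that every $\alpha_j$ is positive on $U_{3\delta}$. The increments (8) have three properties:

- At reachable states, $\sum_{j:\alpha_j>0}\alpha_j|w_j|\le C(\alpha_0+|\xi|)$.
- On $U_{3\delta}$, $|w_j|\le C(1+|\xi|)$.
- On $U_{3\delta}$, $\sum_j\pi_jw_j=Dg$.

The first preserves $\mathcal AW\le C_\ell W$. The other two are all that Lemmas S4 and S5 use about the increments. Dynkin's formula is needed only up to $\tau$. There $|\xi|$ grows at most geometrically in a Poisson-dominated event count, so all moments are finite.

On $U_\delta$, Eq. (S2) now holds with

$$K'f=\alpha_0\sum_j\big[D\pi_j\,\Delta_jf-\pi_jw_j\cdot\nabla f(z+\varepsilon\nu_j)\big].$$

Its term of order one vanishes by the third property. Its term of order $\varepsilon$ vanishes because, for symmetric $X$,

$$\sum_j\pi_jw_j^{\mathsf T}X\nu_j=\tfrac12Dg^{\mathsf T}Xg+\tfrac12\sum_jD\pi_j(\nu_j-g)^{\mathsf T}X\nu_j=\tfrac12\sum_jD\pi_j\,\nu_j^{\mathsf T}X\nu_j.$$

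Section S5 therefore applies with $H_t=0$. ∎

## S7. Worked examples and proof of Theorem 3

**Dimerization.** Let $z$ be the dimer concentration, with $z_0=0$ and $\varphi=z$. The rates are $\alpha_1=k(a-z)(b-z)$ and $\alpha_2=\theta z$, with jumps $+1$ and $-1$ and positive constants. For small times,

$$z_t=kab\,t+O(t^2),\qquad\partial_\theta\pi_2=t+O(t^2),\qquad\bar\xi_t=O(t^2).$$

Since $\Gamma=4\pi_1\pi_2$, we have $D\Gamma=4t+O(t^2)$. Also, $u_t''=2k(T-t)+O((T-t)^2)$. Eq. (5) gives

$$\beta(T)=\tfrac23k^2ab\,T^3+O(T^4),$$

which proves part 1.

**An oscillator.** Put $y=z-(2,2)$, and define

$$F=\theta(-y_2,y_1)+(1-|y|^2)y,\qquad S_1=3+2y_1y_2,\qquad S_2=3-2y_1y_2.$$

Near the circle $|y|=1$, let species $i$ increase at rate $(S_i+F_i)/2$ and decrease at rate $(S_i-F_i)/2$. These rates are positive for $\theta$ near $1$. Join them by a smooth partition of unity to the rates $1$ and $z_i$ outside a thin annulus. Then (H) holds.

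Take $\theta=1$, start at $y=(1,0)$, and let $\varphi=y_1$. This is regime (c). Near the circle,

$$\alpha_0=6,\qquad\Gamma=\operatorname{diag}(S_1,S_2)/6-FF^{\mathsf T}/36.$$

With $e_t=(-\sin t,\cos t)$, we have $\bar\xi_t=te_t$. Hence

$$D\Gamma=t\,\frac{d\Gamma(z_t)}{dt}+O(1),\qquad e_t^{\mathsf T}\frac{d\Gamma(z_t)}{dt}e_t=-\tfrac13\cos^22t.$$

In polar coordinates, $u_t=R_{T-t}(r)\cos(\vartheta+T-t)$. Here $R_s(1)=1$, and the $r$-derivatives of $R_s$ decay exponentially in $s$. For $T\in2\pi\mathbb N$, it follows that $\nabla^2u_t(z_t)=-e_te_t^{\mathsf T}+O(e^{-\gamma(T-t)})$. Therefore

$$\beta(T)=\int_0^Tt\cos^22t\,dt+O(T)=\frac{T^2}4+O(T),$$

which proves part 2.

**An epidemic.** Let $z\in[0,1]$ be the infected fraction. Infection, recovery, and ineffective contact have jumps $+1$, $-1$, and $0$, with rates

$$\alpha_1=\theta z(1-z),\qquad\alpha_2=z,\qquad\alpha_3=2-\alpha_1-\alpha_2.$$

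Take $\theta=2$, $\varphi=z$, and $z_0=\frac12$, which is a linearly stable equilibrium. Condition (H) holds. Since $\alpha_0=2$, we have $\eta\equiv0$ and $P_T(\varphi)=\mathbb E\xi_T$. The event count $\mathcal N_T$ is Poisson with mean $2\Omega T$ and is independent of the reaction choices. Each event maps

$$\xi\mapsto\big[1+\tfrac\varepsilon2(1-4z)\big]\xi+\tfrac\varepsilon2z(1-z),$$

so $\xi\ge0$ on every path when $\Omega\ge2$.

Let $n=\Omega/2$. The first $n$ events are all recoveries with probability $n!/(2\Omega)^n\ge(4e)^{-n}$. After them, $z=0$ and

$$\xi\ge\frac\varepsilon8\Big(1-\frac\varepsilon2\Big)^n\ge\frac{3\varepsilon}{32}.$$

Every later event multiplies $\xi$ by $1+\varepsilon/2$. Since $\mathbb E(1+\varepsilon/2)^{\mathcal N_T}=e^T$ and $(1+\varepsilon/2)^n\le e^{1/4}$,

$$P_T(\varphi)\ge\frac3{32\,\Omega}(4e)^{-\Omega/2}\big(e^{T-1/4}-1\big).$$

By Eq. (S1), the true sensitivity is at most $C\sqrt{\Omega T}$ in absolute value. Because $\frac12\log(4e)<1.2$, the bias exceeds $e^{T/3}$ in magnitude for $T\ge2\Omega$ and large $\Omega$. This proves part 3. ∎

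**A variance gradient of the wrong sign.** Let $z_1,z_2$ be the open fractions of two independent populations of two-state molecules. The first has opening and closing rates $\theta(1-z_1)$ and $z_1$. The second has rates $2(1-z_2)$ and $2z_2$. Take $\theta=\frac12$, the initial state $(\frac13,\frac12)$, and $\varphi=z_1$.

The molecules are independent, so $\Omega\operatorname{Var}\varphi(Z_T)$ does not depend on $\Omega$. It converges to $\theta/(1+\theta)^2$ as $T\to\infty$, together with its $\theta$-derivative. The limiting derivative is $4/27$.

Put $S=\theta(1-z_1)+z_1$. Then $\alpha_0=S+2$ and $\Gamma_{11}=S/(S+2)-g_1^2$. Along the path, $g=0$, $S=\frac23$, and $DS\to\frac89$. Hence $\alpha_0D\Gamma_{11}\to\frac23$.

Since $\nabla u_t=(e^{-3(T-t)/2},0)$, the integral in Eq. (7) tends to $\frac29$. Thus $\Omega P_T^{\rm var}\to\frac4{27}-\frac29=-\frac2{27}$, which completes Corollary 4. ∎

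**Bias from absorption.** One molecule starts closed. It opens at rate $\theta$, and it inactivates at rate $1$ from either state. The first event gives the open count the derivative $(1+\theta)^{-2}$ and the closed count the derivative zero. A subsequent inactivation has $Dg=0$ and leaves these values unchanged. By Eq. (4), the bias for the mean open count tends to $-(1+\theta)^{-2}$ as $T\to\infty$.

## S8. Summary

Eq. (S2) gives an exact evolution law for the difference between the true and PST sensitivities. For affine drift it can be solved in closed form. For nonlinear drift, testing it against the deterministic flow and iterating gives the expansion (6). The examples show that its rate, its growth for oscillators, and the order of its horizon cannot be improved under the stated hypotheses.

# References

1. D. T. Gillespie, Exact stochastic simulation of coupled chemical reactions. *J. Phys. Chem.* **81**, 2340–2361 (1977).
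2. P. W. Glynn, Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* **33**(10), 75–84 (1990).
3. A. Gupta, M. Khammash, Unbiased estimation of parameter sensitivities for stochastic chemical reaction networks. arXiv:1210.3475.
4. T. Wang, M. Rathinam, Efficiency of the Girsanov transformation approach for parametric sensitivity analysis of stochastic chemical kinetics. arXiv:1412.1005.
5. J. M. G. Vilar, L. Saiz, Exact discrete stochastic simulation with deep-learning-scale gradient optimization. arXiv:2602.19775.
6. F. Mottes, Q.-Z. Zhu, M. P. Brenner, Gradient-based optimization of exact stochastic kinetic models. arXiv:2601.14183.
7. L. Burger, A. Kofler, L. Heinrich, U. Gerland, Gradient estimators for parameter inference in discrete stochastic kinetic models. arXiv:2604.02121.
8. J. M. G. Vilar, L. Saiz, Propensity straight-through gradients for discrete stochastic systems. arXiv:2608.25631.
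9. A. Shekhovtsov, Cold analysis of Rao-Blackwellized straight-through Gumbel-Softmax gradient estimator. *PMLR* **202**, 30931–30955 (2023).
10. L. Liu et al., Bridging discrete and backpropagation: Straight-through and beyond. arXiv:2304.08612.
11. D. He, L. Wu, Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786.
12. Automatic differentiation of agent-based models. arXiv:2509.03303.
13. Reverse-mode gradients of particle simulations with discrete random events and a shared field: beam-beam collisions and an agent-based epidemic. arXiv:2612.40844.
14. D. Talay, L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* **8**, 483–509 (1990).
15. N. Gast, B. Van Houdt, A refined mean field approximation. *Proc. ACM Meas. Anal. Comput. Syst.* **1**(2), 33 (2017).
16. T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* **7**, 49–58 (1970).
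17. J. Guckenheimer, Isochrons and phaseless sets. *J. Math. Biol.* **1**, 259–273 (1975).
18. F. Battelli, K. J. Palmer, Smoothness of asymptotic phase revisited. *Adv. Nonlinear Stud.* **11**, 837–851 (2011).
19. P. Giesl, On a matrix-valued PDE characterizing a contraction metric for a periodic orbit. arXiv:1808.02691.
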